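\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\algname}{Quotient-AdaGrad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\shrink}{shrink}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}

\title{\algname: The Price of Gauge Invariance\\ for Linear Factorization Blocks}
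\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factors of a block $W=BA$ of inner dimension $r$ are determined only up to a gauge in $\GL(r)$, or in $\Or(r)$ when $A$ has orthonormal rows. Coordinate-wise optimizers depend on this gauge, and their adaptivity is commonly regarded as incompatible with gauge invariance. We determine how much of it must be given up. For bounded gradients, we compare the linearized regret of an invariant optimizer with the regret guarantee of diagonal AdaGrad in the best gauge in hindsight. At long horizons, the smallest achievable worst-case ratio is $\Theta(r^{1/4})$ over $\Or(r)$, and it is $r^{1/2}$, up to logarithmic terms, over $\GL(r)$. The lower bounds hold for every invariant optimizer, with any amount of memory, already on i.i.d.\ convex losses. The exponent $1/2$ is attained by \algname, a new fully invariant method whose state is linear in the size of the factors. The exponent $1/4$ is attained with $O(\sqrt r)$ times more memory, and this overhead is necessary for deterministic, continuous, equivariant methods that treat rows separately. Our upper bounds control the true regret whenever the loss is convex in the trained factors.
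\end{abstract}

\section{Introduction}

LoRA adapters \cite{Hu22}, compressed layers and query-key products all store a matrix as $W=BA$, with $B\in\R^{m\times r}$ and $A\in\R^{r\times n}$. The loss cannot distinguish $(B,A)$ from $(BM,M^{-1}A)$ for $M\in\GL(r)$, so it is natural to ask that the optimizer should not distinguish them either. AdaGrad and AdamW fail this test. They assign a step size to each entry of each factor, and the meaning of an entry changes with the gauge $M$.

Zangrando, Sutti and Tudisco \cite{ZST26} build Stiefel-AdamW around this conflict. They argue that full invariance is generally incompatible with coordinate-wise preconditioning. They therefore impose $AA\tp=I_r$, which shrinks the gauge group to $\Or(r)$, and keep the entrywise update. They close by asking for a fully invariant method of comparable cost. Their argument raises three questions. How much coordinate-wise adaptivity does an invariant optimizer have to lose? How much does the smaller group help? Can the best trade-off be reached within the memory of Adam?

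We address these questions through the quantity that underlies the regret analysis of coordinate-wise methods, including that of \cite{ZST26}: the sum, over all entries, of the $\ell_2$ norm of the gradient history. An invariant optimizer has the same regret in every gauge. If it comes within a factor $\rho$ of the AdaGrad guarantee from every start, it must therefore come within $\rho$ of that guarantee in the \emph{best gauge in hindsight}. We call the smallest such $\rho$ the \emph{price of invariance}. It is not evident that this price can be controlled with little memory, because over $\GL(r)$ the AdaGrad guarantee varies by arbitrarily large factors.

\medskip
\textbf{Contributions.} All upper bounds below concern the linearized regret and assume bounded gradients.
\begin{enumerate}
\item We introduce \algname, a $\GL(r)$-invariant optimizer with $O((m+n)r)$ memory. Up to logarithmic terms, it is within a factor $\sqrt r$ of the AdaGrad guarantee in all gauges at once (Theorem~\ref{thm:gl}).
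\item Against the gauges in $\Or(r)$, which are those left by the Stiefel constraint, we obtain the factor $2r^{1/4}$ with $O((m+n)r^{3/2})$ memory (Theorem~\ref{thm:or}).
\item Both exponents are optimal for horizons $T\ge m^2r^2$, even among randomized invariant optimizers with unlimited memory (Theorem~\ref{thm:lower}). Passing from $\GL(r)$ to $\Or(r)$ thus halves the exponent of the price.
\item For deterministic, continuous, equivariant rules that treat rows separately and store $kr$ reals per row, $k\ge2$, the price over $\Or(r)$ is of order $r^{1/4}+\sqrt{r/k}$ (Section~\ref{sec:memory}). The proof derives a lower bound on real-valued memory from the symmetry itself.
\end{enumerate}

\section{Related Work}

\textbf{Invariant Optimizers for Factorization Blocks.}
Quotient geometries for fixed-rank matrices are developed in \cite{MMBS14}. B\'ecigneul and Ganea \cite{BG19} explain why coordinate-wise adaptivity has no intrinsic meaning on a general manifold. LoRA-RITE \cite{Yen25} and LoRA-Muon \cite{CCSB26} are invariant methods for LoRA, and \cite{Yen25} shows that a diagonally preconditioned update cannot be invariant in general. The symmetries of common optimizers are classified in \cite{Sin26,LSYS26}. These works establish which updates are invariant. Our subject is the best guarantee available to any invariant method.

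\medskip
\textbf{Adaptive Methods and the Choice of Basis.}
The diagonal guarantee is due to \cite{DHS11,MS10}, and the same quantity governs AMSGrad \cite{RKK18}. Richer preconditioners need not have better guarantees \cite{XWRKL25}, and a change of basis can accelerate diagonal methods \cite{DeP25}. Lower bounds for rotation-invariant learners go back to \cite{KWA97,Ng04}. Theorem~\ref{thm:lower} follows their pattern of hiding the target in a rotation. Lower bounds on memory measured in bits, for other optimization problems and without a symmetry assumption, appear in \cite{MSSV22,Bla24}.

\medskip
\textbf{Relation to Prior Work.}
The closest results are the parameter-free full-matrix bounds $\widetilde O\bigl((r\sum_t\langle g_t,u\rangle^2)^{1/2}\bigr)$ of \cite{CO18,Cut20,MK20}. Applied row by row, they yield the factor $\widetilde O(\sqrt r)$ with $mr^2$ memory. The linear-memory method of \cite{CS19} attains a full-matrix bound only under a condition on the gradients. Theorem~\ref{thm:gl} needs $O(mr)$ memory and holds for all bounded sequences. Its ingredients have their own history: matrix potentials in online learning \cite{FRS18}, the coupled statistics of KL-Shampoo \cite{Lin25}, online Lewis weights \cite{WY23}, Frequent Directions \cite{GLPW16} and spectral barriers \cite{BSS12}.

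The rule in Theorem~\ref{thm:or} is a dual-averaging form of Sketchy \cite{FCSAH23}; see also \cite{YWWZ26}. What is new there is the tuning and the comparison with diagonal AdaGrad. The standard full-matrix bound gives only the factor $\sqrt r$. That a different learning rate can improve on that bound was observed in \cite{Cut20}. To our knowledge, the optimal exponents and the memory trade-off have not been determined before.

\section{The Proposed Method: \algname}

\subsection{Problem Setup}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. An optimizer receives a start $(B_1,A_1)$ with $A_1$ of rank $r$. In round $t$ it plays $(B_t,A_t)$ and then observes a loss $\cL_t$.

\begin{definition}[Invariance; cf.\ \cite{Yen25}]
An optimizer is \emph{$\cG$-invariant}, for a subgroup $\cG\subseteq\GL(r)$, if the following holds for every $M\in\cG$ and every sequence of losses that depend only on $W$. The starts $(B_1,A_1)$ and $(B_1M,M^{-1}A_1)$ produce the same sequence $W_t=B_tA_t$, in law if the optimizer is randomized.
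\end{definition}

If $G_t^B$ and $G_t^A$ are the (sub)gradients in round $t$, the \emph{linearized regret} is
\[
\sum_{t=1}^T\langle G_t^B,B_t-B^*\rangle+\sum_{t=1}^T\langle G_t^A,A_t-A^*\rangle .
\]
It bounds the true regret when $\cL_t$ is convex in the trained factors. This is the setting of \cite{ZST26}, and it includes every loss convex in $W$ when one factor is frozen. We discuss the first sum. For the second, replace $(B,m,M)$ by $(A\tp,n,M^{-\top})$. With $G_t=G_t^B$, $X_t=B_t-B_1$ and $U=B^*-B_1$, the first sum is
\[
R_T(U)\coloneqq\sum_{t=1}^T\langle G_t,X_t-U\rangle .
\]

A \emph{rule} computes $X_t$ from $G_1,\dots,G_{t-1}$. It is \emph{equivariant} if replacing each $G_s$ by $G_sQ$, with $Q\in\Or(r)$, replaces $X_t$ by $X_tQ$. Every equivariant rule gives a $\GL(r)$-invariant optimizer: change the gauge once by $(A_1A_1\tp)^{1/2}$, then apply the rule to each trained factor. Indeed, after this normalization two equivalent starts differ by an orthogonal matrix, and by induction so do all iterates. The two factors are updated in parallel, each from its own gradients.

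From now on the reference start satisfies $A_1A_1\tp=I_r$, and \emph{gauge $M$} means the start $(B_1M,M^{-1}A_1)$. The Stiefel constraint holds in gauge $M$ exactly when $M\in\Or(r)$. In gauge $M$, the comparator is $UM$ and the gradients are $G_tM^{-\top}$. Let $g_{t,i}\in\R^r$ be the rows of $G_t$, let $v_1,\dots,v_r$ be the columns of $M^{-\top}$, and put
\begin{equation}\label{eq:sigma}
N(v)\coloneqq\sum_{i=1}^m\Bigl(\sum_{t=1}^T\langle g_{t,i},v\rangle^2\Bigr)^{1/2},
\qquad
\Sigma_T(M)\coloneqq\sum_{j=1}^r\bigl(N(v_j)+m\|v_j\|\bigr).
\end{equation}
If $\|G_t\|_{\mathrm F}\le1$, diagonal AdaGrad run in gauge $M$ and tuned to a radius $D$ guarantees
\begin{equation}\label{eq:adagrad}
R_T(U)\le\sqrt2\,D\,\Sigma_T(M)\qquad\text{whenever }\|UM\|_{\max}\le D;
\end{equation}
see \cite{DHS11}, or the end of Appendix~\ref{app:or}. The term $m\|v_j\|$ is the usual initial value of the accumulators, since $\|v_j\|$ bounds the gradient entries in column $j$. We measure the price of invariance by the ratio $R_T(U)/(D\,\Sigma_T(M))$.

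No gauge fixed in advance makes \eqref{eq:adagrad} nearly optimal. For example, let $G_t=\pm e_1e_1\tp$ and $U=e_1(e_1+\lambda e_2)\tp$ with $\lambda\ge1$. As $T\to\infty$, the guarantee in gauge $I$ is $\lambda$ times the guarantee in gauge $\diag(1,\lambda^{-1},1,\dots,1)$.

\subsection{Description of the Algorithm}

For a positive semidefinite matrix $F$, let $\lambda$ be its $(k+1)$-st largest eigenvalue, or $0$ if $F$ has at most $k$ rows. The Frequent Directions step \cite{GLPW16} is $\shrink_k(F)=(F',\lambda)$, where $F'=(F-\lambda I)_+$ is the positive part. The matrix $F'$ has rank at most $k$, and
\begin{equation}\label{eq:shrink}
0\preceq F-F'\preceq\lambda I,\qquad \tr(F-F')\ge(k+1)\lambda .
\end{equation}
For a rectangular matrix, $\sinh$ acts on the singular values. For a square matrix, $\diag$ keeps the diagonal. Algorithm~\ref{alg} starts from $X_1=0$ and
\[
\Theta_0=0,\quad P_0=4m^2I_r,\quad \Omega_0=L_0=\tfrac1mI_m,\quad C_0=0,\quad \Lambda_0=1,\quad \Gamma_0=\mu I_m,\quad \mu\coloneqq\tfrac rm .
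\]

\begin{algorithm}[t]
\caption{Single iteration of \algname.}\label{alg}
\begin{algorithmic}[1]
\Require gradient $G_t$ and the state $(\Theta,P,\Omega,C,\Lambda,\Gamma)_{t-1}$
\State $\Theta_t\gets\Theta_{t-1}-G_t$,\quad $\Delta_t\gets G_tP_{t-1}^{-1}G_t\tp$,\quad $Z_{t-1}\gets\mu(\Gamma_{t-1}-C_{t-1})^{-1}$
\State $P_t\gets P_{t-1}+G_t\tp(\Omega_{t-1}^{-1}+Z_{t-1})G_t$ \Comment{Right preconditioner}
\State $\Omega_t\gets(\Omega_{t-1}^2+\diag\Delta_t)^{1/2}$ \Comment{Row weights}
\State $(F',\lambda_t)\gets\shrink_r\bigl(\Omega_t^{-1/2}(C_{t-1}+\Delta_t)\Omega_t^{-1/2}\bigr)$
\State $C_t\gets\Omega_t^{1/2}F'\Omega_t^{1/2}$,\quad $\Lambda_t\gets\Lambda_{t-1}+\lambda_t$ \Comment{Sketch of row correlations}
\State $L_t\gets\Lambda_t\Omega_t+C_t$,\quad $\Gamma_t\gets\Gamma_{t-1}$ \Comment{Left preconditioner}
\While{$\mu\,[(\Gamma_t-C_t)^{-1}]_{ii}>2$ for some $i$}
\State $\Gamma_t\gets\Gamma_t+\frac\mu2e_ie_i\tp$ for the first such $i$ \Comment{Diagonal barrier}
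\EndWhile
\State $X_{t+1}\gets\frac2m\,L_t^{-1/2}\sinh\bigl(L_t^{-1/2}\Theta_tP_t^{-1/2}\bigr)P_t^{-1/2}$
\end{algorithmic}
\end{algorithm}

The last line yields a regret of roughly $\|L_T^{1/2}UP_T^{1/2}\|_*$. In any gauge we have $U=\sum_jc_jv_j\tp$, where $c_j$ are the columns of $UM$. It is therefore enough to ensure, up to logarithms, that
\begin{equation}\label{eq:goal}
c\tp L_Tc\lesssim r\|c\|_\infty^2\quad\text{for all }c,
\qquad
v\tp P_Tv\lesssim\bigl(N(v)+m\|v\|\bigr)^2\quad\text{for all }v .
\end{equation}
Neither condition mentions a gauge, so the algorithm never has to search for one. The difficulty is that the conditions compete: a small $P$ makes $L$ grow quickly, and conversely. The diagonal matrix $\Gamma_t\succ C_t$ certifies the first condition. The matrix $Z_t$ is large in the directions where this certificate is nearly tight, and line~2 enlarges $P$ in response. The loop keeps the entries of $Z_t$ bounded, so this feedback preserves the second condition.

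Under $G_t\mapsto G_tQ$, all $m\times m$ quantities are unchanged, $\Theta_t\mapsto\Theta_tQ$ and $P_t\mapsto Q\tp P_tQ$. Hence the rule is equivariant. It requires neither the horizon nor the radius $D$.

\subsection{A Variant for Orthogonal Gauges}

To compete with $\Or(r)$ alone, we treat each row separately. Fix an integer $k\ge0$ and a learning rate $\eta$. For a row with gradients $g_t\in\R^r$, start from $x_1=\theta_0=0$, $K_0=0$ and $\tau_0=0$, and set
\begin{equation}\label{eq:rowrule}
\begin{gathered}
\theta_t=\theta_{t-1}-g_t,\qquad (K_t,\lambda_t)=\shrink_k(K_{t-1}+g_tg_t\tp),\qquad \tau_t=\tau_{t-1}+\lambda_t,\\
x_{t+1}=\eta\,\bigl((1+\tau_t)I+K_t\bigr)^{-1/2}\theta_t .
\end{gathered}
\end{equation}
This rule is also equivariant, and it stores $O((k+1)r)$ numbers per row.

\section{Theoretical Guarantees}

\subsection{Regret Analysis}

\begin{assumptions}[Setting]\label{ass}\hfill
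\begin{enumerate}
\item[(H1)] We have $m,n\ge r$, and the reference start satisfies $A_1A_1\tp=I_r$.
\item[(H2)] In the reference gauge, $\|G_t\|_{\mathrm F}\le1$. The gradients are otherwise arbitrary and may depend on the iterates.
\end{enumerate}
\end{assumptions}

Any known gradient bound reduces to (H2) by rescaling. Put $\ell\coloneqq\log(e+mT)$.

\begin{theorem}[All gauges, linear memory]\label{thm:gl}
Under Assumptions~\ref{ass}, Algorithm~\ref{alg} satisfies, for all $T$, all $U$ and all $M\in\GL(r)$,
\[
R_T(U)\le y\log(1+my)+19\,\ell,\qquad y\coloneqq12\sqrt r\;\ell\;\|UM\|_{\max}\,\Sigma_T(M).
\]
It stores $O(mr)$ numbers. Its first $T$ steps take $O((T+m\ell)\,mr^2)$ operations, counting a spectral decomposition of order $2r$ as $O(r^3)$.
\end{theorem}

For $T\ge m\ell$, the average cost of a step is thus of the same order as one Stiefel retraction of an $m\times r$ matrix. The proof is in Appendix~\ref{app:gl}.

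\begin{theorem}[Orthogonal gauges]\label{thm:or}
Let $D>0$, $\kappa=\sqrt r+r/(k+1)$ and $\eta=D\sqrt{\kappa/2}$. Under Assumptions~\ref{ass}, rule \eqref{eq:rowrule} satisfies, for all $T$, all $M\in\Or(r)$ and all $U$ with $\|UM\|_{\max}\le D$,
\[
R_T(U)\le\sqrt{2\kappa}\;D\,\Sigma_T(M).
\]
For $k=\lfloor\sqrt r\rfloor$, the factor $\sqrt{2\kappa}$ is at most $2r^{1/4}$.
\end{theorem}

The proof is in Appendix~\ref{app:or}. For $k=\lfloor\sqrt r\rfloor$, the learning rate is of order $Dr^{1/4}$. This is the geometric mean of the usual choices for diagonal and full-matrix AdaGrad.

\subsection{Optimality of the Exponents}

For losses $\cL_t(W)$, let $\overline\Sigma_T(M)$ be the supremum of $\Sigma_T(M)$ over all $G_t=\nabla_tA_1\tp$, where $\nabla_t$ is any subgradient of $\cL_t$ at any point. This quantity does not depend on the optimizer.

\begin{theorem}[Lower bound]\label{thm:lower}
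Let $(\cG,\alpha)$ be $(\Or(r),\frac14)$ or $(\GL(r),\frac12)$. Let $m,n\ge r$, $T\ge m^2r^2$ and $D>0$, and take the reference start $B_1=0$, $A_1=[I_r\;0]$. Consider any $\cG$-invariant optimizer. It may be randomized, train both factors, and store all past losses. Then there are $M\in\cG$, a matrix $U$ with $\|UM\|_{\max}\le D$, and i.i.d.\ convex losses $\cL_t(W)$, $1$-Lipschitz in the Frobenius norm, such that the optimizer started in gauge $M$ has
\[
\E\sum_{t=1}^T\bigl(\cL_t(W_t)-\cL_t(UA_1)\bigr)\ge\frac{r^\alpha}{51}\,D\;\E\,\overline\Sigma_T(M).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By \eqref{eq:adagrad}, diagonal AdaGrad on $B$ alone, from the same start, has expected regret at most $\sqrt2\,D\,\E\,\overline\Sigma_T(M)$ on these losses. The theorem is therefore a separation between actual regrets. For an optimizer that freezes $A$, the left side is at most $\E R_T(U)$. Hence Theorem~\ref{thm:or} with $k=\lfloor\sqrt r\rfloor$ is optimal up to a constant, and Theorem~\ref{thm:gl} is optimal up to logarithmic terms.

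\subsection{The Role of Memory}\label{sec:memory}

Consider a deterministic rule $x_{t+1}=x(g_1,\dots,g_t)\in\R^d$ for gradients in the unit ball of $\R^d$. Assume that it is continuous and that $x(Qg_1,\dots,Qg_t)=Qx(g_1,\dots,g_t)$ for all $Q\in\Or(d)$. Two histories of equal length are \emph{equivalent} if they give the same output after every common continuation, including the empty one. The rule has \emph{memory $S$} if, for each $t$, there is a continuous map from histories of length $t$ to $\R^S$ such that histories with the same image are equivalent. Precision and running time are unrestricted.

\begin{theorem}[Memory lower bound]\label{thm:memory}
Let $d\le S\le d^2/16$, $T\ge d$ and $D>0$. For every deterministic, continuous, $\Or(d)$-equivariant rule with memory $S$, there are unit vectors $g_1,\dots,g_T$ and a vector $u$ with $\|u\|_\infty\le D$ such that
\[
\sum_{t=1}^T\langle g_t,x_t-u\rangle\ge\frac{d}{6\sqrt S}\,D\Bigl(\sqrt T+\sum_{j=1}^d\Bigl(\sum_{t=1}^T\langle g_t,e_j\rangle^2\Bigr)^{1/2}\Bigr).
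\]
\end{theorem}

\begin{corollary}\label{cor}
Let $T\ge m^2r^2$ and $k\ge1$, and consider a deterministic continuous rule on $\R^{m\times r}$. In each case below, some gradients satisfying (H2) and some $U$ with $\|U\|_{\max}\le D$ give $R_T(U)\ge\rho\,D\,\Sigma_T(I)$.
\begin{enumerate}
\item[(a)] Each row is updated from its own gradients by an equivariant rule with memory $kr$, where $k\le r/16$. Then $\rho=\frac16\sqrt{r/k}$.
\item[(b)] The rule commutes with left multiplication by $\Or(m)$ and has memory $kmr$, where $kr\le m/16$. Then $\rho=\frac16\sqrt{m/(kr)}$.
\end{enumerate}
\end{corollary}

Both are proved in Appendix~\ref{app:memory}, where we also check that \eqref{eq:rowrule} fits this memory model. Together with Theorems~\ref{thm:or} and~\ref{thm:lower}, part (a) shows that the price over $\Or(r)$ for such row-wise rules is $\Theta(r^{1/4}+\sqrt{r/k})$ for all $k\ge2$. Part (b) applies, for example, to continuous rules that precondition by a scalar or by a function of $\sum_sG_s\tp G_s$. Their price grows polynomially with the width $m$, whereas that of \algname{} grows only polylogarithmically.

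\section{Conclusions, Limitations, and Future Work}

Gauge invariance costs a factor $r^{1/4}$ of the coordinate-wise guarantee when one factor starts on the Stiefel manifold, and a factor $r^{1/2}$, up to logarithms, when the start is unrestricted. The second trade-off can be reached with memory of the same order as Adam's, and with the two factors updated in parallel.

Our upper bounds concern linearized regret. They do not give global optimality when both factors are trained on a loss that is convex only in $W$. They compare with the AdaGrad guarantee, and AdaGrad may beat its guarantee on a particular sequence. The methods use cumulative statistics and no weight decay, and they impose orthonormality only at the start. We have not optimized the constants or run experiments.

Corollary~\ref{cor} does not cover general rules that couple the rows. We leave open whether an efficient rule of that kind can reach $r^{1/4}$ with $O(mr)$ memory. We also leave open which logarithms in Theorem~\ref{thm:gl} are necessary.

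\appendix

\section{Proof of Theorem~\ref{thm:gl}}\label{app:gl}

We use the following standard facts about symmetric matrices \cite{Bha97}. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$. The function $\tr e^X$ is monotone. On positive semidefinite matrices, $X^{1/2}$ is operator monotone and $\tr X^{1/2}$ is concave.

\subsection{A Two-Sided Potential}

\begin{lemma}\label{lem:potential}
Let $L_t,P_t\succ0$ satisfy, for $1\le t\le T$,
\begin{equation}\label{eq:coupled}
L_t\succeq L_{t-1}+G_tP_{t-1}^{-1}G_t\tp,\quad
P_t\succeq P_{t-1}+G_t\tp L_{t-1}^{-1}G_t,\quad
\bigl\|L_{t-1}^{-1/2}G_tP_{t-1}^{-1/2}\bigr\|\le\tfrac12 .
\end{equation}
Let $X_t$ be given by the last line of Algorithm~\ref{alg}, and put $y_0=\|L_T^{1/2}UP_T^{1/2}\|_*$. Then
\[
R_T(U)\le y_0\log(1+my_0)+\frac1m\Bigl(m+r+e\log\frac{\det L_T\det P_T}{\det L_0\det P_0}\Bigr).
\]
\end{lemma}

\begin{proof}
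Write $\mathcal S(X)=\bigl(\begin{smallmatrix}0&X\\X\tp&0\end{smallmatrix}\bigr)$ and $H_t=\bigl(\begin{smallmatrix}L_t&0\\0&P_t\end{smallmatrix}\bigr)$, and define
\[
Y_t=H_t^{-1/2}\mathcal S(\Theta_t)H_t^{-1/2},\qquad \Psi_t=\tr e^{Y_t}.
\]
Fix $t$, and let $E=-H_{t-1}^{-1/2}\mathcal S(G_t)H_{t-1}^{-1/2}$ and $J=H_{t-1}^{-1/2}H_tH_{t-1}^{-1/2}$. Then \eqref{eq:coupled} says that $J\succeq I+E^2$ and $\|E\|\le\frac12$. Both $Y_t$ and $J^{-1/2}(Y_{t-1}+E)J^{-1/2}$ are similar to $H_t^{-1}\mathcal S(\Theta_t)$. Therefore
\[
\Psi_t=e\cdot\tr\exp(J^{-1/2}FJ^{-1/2}),\qquad F\coloneqq Y_{t-1}+E-J .
\]

Let $\xi$ be a unit eigenvector of $J^{-1/2}FJ^{-1/2}$, and put $\zeta=J^{-1/2}\xi$, so that $\|\zeta\|\le1$. The eigenvalue $\zeta\tp F\zeta$ is a convex combination of the eigenvalues of $F$ and of $0$, with weight $1-\|\zeta\|^2$ on $0$. Jensen's inequality gives $e^{\zeta\tp F\zeta}\le\zeta\tp e^F\zeta+1-\|\zeta\|^2$. Summing over an orthonormal eigenbasis,
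\[
\tr\exp(J^{-1/2}FJ^{-1/2})\le\tr(J^{-1}e^F)+\tr(I-J^{-1})\le\tr e^F+\log\det J .
\]
Next, $F+I\preceq Y_{t-1}+E-E^2$, and $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. By monotonicity and Golden--Thompson, $e\cdot\tr e^F\le\tr\bigl(e^{Y_{t-1}}(I+E)\bigr)$. The upper right block of $e^{\mathcal S(X)}$ is $\sinh X$, so $\tr(e^{Y_{t-1}}E)=-m\langle G_t,X_t\rangle$. We obtain
\[
\Psi_t\le\Psi_{t-1}-m\langle G_t,X_t\rangle+e\log\frac{\det H_t}{\det H_{t-1}} .
\]
Sum over $t$, and use $\Psi_0=m+r$ and $R_T(U)=\sum_t\langle G_t,X_t\rangle+\langle\Theta_T,U\rangle$. It remains to bound $\langle\Theta_T,U\rangle-\Psi_T/m$. With $s=\|L_T^{-1/2}\Theta_TP_T^{-1/2}\|$, which is the largest eigenvalue of $Y_T$, this difference is at most $y_0s-e^s/m\le y_0\log(1+my_0)$.
\end{proof}

\subsection{The Left Preconditioner}

\begin{lemma}\label{lem:left}
Algorithm~\ref{alg} is well defined and satisfies \eqref{eq:coupled}. The body of its loop is executed at most $20m\ell$ times during the first $T$ steps. Moreover, $c\tp L_Tc\le16\,r\ell^2\|c\|_\infty^2$ for all $c\in\R^m$.
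\end{lemma}

\begin{proof}
\emph{The barrier.} We show by induction that $\Gamma_t\succ C_t$ and that the diagonal entries of $Z_t$ are at most $2$. This holds for $t=0$, where $Z_0=I$. Assume it for $t-1$, and set
\[
a_t=\tr(\Omega_{t-1}^{-1}\Delta_t),\qquad b_t=\tr(Z_{t-1}\Delta_t).
\]
We have $\tr\Delta_t\le1/(4m^2)$, $\|\Omega_{t-1}^{-1}\|\le m$ and $\|Z_{t-1}\|\le\tr Z_{t-1}\le2m$. Hence
\begin{equation}\label{eq:ab}
a_t\le\frac1{4m},\qquad b_t\le\frac1{2m}\le\frac\mu2 .
\end{equation}
For diagonal $\Gamma\succ C\succeq0$, let $\Phi(\Gamma,C)=\tr\Gamma-\mu\log\det((\Gamma-C)/\mu)$. Since $\det(\Gamma-C)\le\det\Gamma$ and $\log x\le x/2$, we have $\Phi(\Gamma,C)\ge\frac12\tr\Gamma$.

The matrix $(\Gamma_{t-1}-C_{t-1})^{-1/2}\Delta_t(\Gamma_{t-1}-C_{t-1})^{-1/2}$ is positive semidefinite with trace $b_t/\mu\le\frac12$. Also $C_t\preceq C_{t-1}+\Delta_t$ by \eqref{eq:shrink}. Thus $\Gamma_{t-1}\succ C_t$, and $-\log(1-x)\le2x$ on $[0,\frac12]$ gives
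\[
\Phi(\Gamma_{t-1},C_t)\le\Phi(\Gamma_{t-1},C_{t-1})+2b_t .
\]
By the matrix determinant lemma, each pass of the loop more than doubles $\det(\Gamma_t-C_t)$. It therefore lowers $\Phi$ by at least $\mu(\log2-\frac12)>0$. As $\Phi\ge0$, the loop ends, which completes the induction. Since $\Phi(\Gamma_0,C_0)=r$, we also get
\begin{equation}\label{eq:gamma}
\tr\Gamma_T\le2r+4\sum_tb_t .
\end{equation}

\emph{A common budget.} By line~2, $a_t+b_t=\tr\bigl(P_{t-1}^{-1}(P_t-P_{t-1})\bigr)$, and this is at most $1$ by \eqref{eq:ab}. So $\log(\det P_t/\det P_{t-1})\ge\log(1+a_t+b_t)\ge\frac12(a_t+b_t)$. Since $P_T\preceq(4m^2+3mT)I$,
\begin{equation}\label{eq:budget}
\sum_t(a_t+b_t)\le2\log\frac{\det P_T}{\det P_0}\le2r\ell .
\end{equation}
This has three consequences. First, \eqref{eq:gamma} gives $\tr\Gamma_T\le10r\ell$. Each pass of the loop adds $r/(2m)$ to this trace, which bounds the number of passes. Second, concavity of the square root gives $\tr\Omega_t\le\tr\Omega_{t-1}+a_t/2$, so $\tr\Omega_T\le1+r\ell\le2r\ell$. Third, \eqref{eq:shrink} and $\Omega_t\succeq\Omega_{t-1}$ give
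\[
\tr(\Omega_t^{-1}C_t)\le\tr(\Omega_{t-1}^{-1}C_{t-1})+a_t-(r+1)\lambda_t,
\]
so $\sum_t\lambda_t\le2\ell$ and $\Lambda_T\le3\ell$. Now $L_T$ is dominated by the diagonal matrix $\Lambda_T\Omega_T+\Gamma_T$, whose trace is at most $6r\ell^2+10r\ell\le16r\ell^2$. This proves the bound on $c\tp L_Tc$.

\emph{The conditions \eqref{eq:coupled}.} By \eqref{eq:shrink}, $C_t+\lambda_t\Omega_t\succeq C_{t-1}+\Delta_t$, so $L_t\succeq L_{t-1}+\Delta_t$. The second condition follows from line~2 and $L_{t-1}\succeq\Omega_{t-1}$. The same inequality bounds the square of the norm in the third condition by $a_t\le\frac14$.
\end{proof}

\subsection{The Right Preconditioner}

\begin{lemma}\label{lem:right}
For all $v\in\R^r$, we have $(v\tp P_Tv)^{1/2}\le3\bigl(N(v)+m\|v\|\bigr)$.
\end{lemma}

\begin{proof}
Let $v\ne0$, $p=(v\tp P_Tv)^{1/2}$, $N=N(v)$ and $h_t=G_tv$. Write $\omega_{t,i}$ for the diagonal entries of $\Omega_t$. By line~2,
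\[
p^2=4m^2\|v\|^2+\sum_{i}\sum_t\frac{h_{t,i}^2}{\omega_{t-1,i}}+\sum_th_t\tp Z_{t-1}h_t .
\]
By Cauchy--Schwarz and $P_{s-1}\preceq P_T$, we have $h_{s,i}^2\le p^2(\Delta_s)_{ii}$. Also $\omega_{0,i}^2=m^{-2}\ge(\Delta_t)_{ii}$. Therefore
\[
\omega_{t-1,i}^2\ge\sum_{s\le t}(\Delta_s)_{ii}\ge p^{-2}\sum_{s\le t}h_{s,i}^2 .
\]
For $x_t\ge0$ we have $\sum_tx_t/(\sum_{s\le t}x_s)^{1/2}\le2(\sum_tx_t)^{1/2}$, with $0/0=0$. Thus the double sum is at most $2pN$.

The entries of $Z_{t-1}\succ0$ are at most $2$ in absolute value. The last sum is therefore at most $2\sum_t\|h_t\|_1^2$, which is at most $2N^2$ by Minkowski's inequality. Altogether, $(p-N)^2\le3N^2+4m^2\|v\|^2$, and $p\le(1+\sqrt3)N+2m\|v\|$.
\end{proof}

\subsection{Conclusion of the Proof}

Let $c_j$ and $v_j$ be the columns of $UM$ and $M^{-\top}$, so that $U=\sum_jc_jv_j\tp$. By Lemmas~\ref{lem:left} and~\ref{lem:right},
\[
y_0\le\sum_j(c_j\tp L_Tc_j)^{1/2}(v_j\tp P_Tv_j)^{1/2}\le12\sqrt r\,\ell\,\|UM\|_{\max}\Sigma_T(M)=y .
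\]
Lemma~\ref{lem:left} also gives $\|L_T\|\le16r\ell^2$. With \eqref{eq:budget} and $r\le m$, the additive term in Lemma~\ref{lem:potential} is at most
\[
2+e\log(16m^2\ell^2)+e\ell\le2+6e\ell\le19\ell .
\]
This proves the regret bound.

For the cost, store $C_t$ and $\Delta_t$ through $m\times r$ factors. Line~4 is then a thin singular value decomposition of an $m\times2r$ matrix. Both $L_t$ and $\Gamma_t-C_t$ differ from a diagonal matrix by rank at most $r$. By the Woodbury formula, $O(mr^2)$ operations suffice to apply their inverses to an $m\times r$ matrix, or to find the diagonal of an inverse. Finally, with the entire function $\varphi(x)=\sinh(\sqrt x)/\sqrt x$,
\[
X_{t+1}=\tfrac2m\,L_t^{-1}\Theta_tP_t^{-1/2}\,\varphi\bigl(P_t^{-1/2}\Theta_t\tp L_t^{-1}\Theta_tP_t^{-1/2}\bigr)P_t^{-1/2}.
\]
Every step and every pass of the loop thus takes $O(mr^2)$ operations and $O(mr)$ memory. \qed

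\section{Proof of Theorem~\ref{thm:or}}\label{app:or}

Fix a row, with gradients $g_t$ and comparator $u$. The columns $v_j$ of $M^{-\top}=M$ are orthonormal, and $|\langle u,v_j\rangle|\le D$. Put
\[
S_t=\sum_{s\le t}g_sg_s\tp,\qquad H_t=\bigl((1+\tau_t)I+K_t\bigr)^{1/2},\qquad \sigma=\sum_j(v_j\tp S_Tv_j)^{1/2}.
\]
By \eqref{eq:shrink}, $H_t^2\succeq H_{t-1}^2+g_tg_t\tp$. Hence $H_t\succeq H_{t-1}$ and $H_{t-1}^2\succeq I+S_{t-1}\succeq S_t$. The potential $\phi_t=\frac\eta2\theta_t\tp H_t^{-1}\theta_t$ satisfies
\[
\phi_t\le\phi_{t-1}-\langle g_t,x_t\rangle+\tfrac\eta2g_t\tp H_{t-1}^{-1}g_t,
\qquad
\langle\theta_T,u\rangle\le\phi_T+\tfrac1{2\eta}u\tp H_Tu .
\]
For $\delta>0$, operator monotonicity and then concavity give
\[
g_t\tp(H_{t-1}^2+\delta I)^{-1/2}g_t\le g_t\tp(S_t+\delta I)^{-1/2}g_t\le2\tr(S_t+\delta I)^{1/2}-2\tr(S_{t-1}+\delta I)^{1/2}.
\]
Sum over $t$ and let $\delta\to0$. Since $\tr S_T^{1/2}=\sum_jv_j\tp S_T^{1/2}v_j\le\sigma$, we obtain
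\begin{equation}\label{eq:ftrl}
\sum_t\langle g_t,x_t-u\rangle\le\frac1{2\eta}u\tp H_Tu+\eta\sigma .
\end{equation}

Next we bound $\tau_T$. Summing \eqref{eq:shrink} gives $S_T-K_T\preceq\tau_TI$ and $\tr(S_T-K_T)\ge(k+1)\tau_T$. As $K_T\succeq0$,
\[
(k+1)\tau_T\le\sum_j\min\{\tau_T,\,v_j\tp S_Tv_j\}\le\sqrt{\tau_T}\,\sigma,
\qquad\text{so}\qquad \sqrt{\tau_T}\le\frac\sigma{k+1}.
\]
Expanding $u$ in the basis $(v_j)$ gives $\|u\|\le D\sqrt r$ and, by the triangle inequality, $\|S_T^{1/2}u\|\le D\sigma$. Since $K_T\preceq S_T$,
\[
u\tp H_Tu\le\|u\|\,\|H_Tu\|\le\|u\|\bigl(\|S_T^{1/2}u\|+(1+\sqrt{\tau_T})\|u\|\bigr)\le D^2(\kappa\sigma+r).
\]
As $\kappa\ge1$, the right side of \eqref{eq:ftrl} is at most $\bigl(\frac{D^2\kappa}{2\eta}+\eta\bigr)(\sigma+r)=\sqrt{2\kappa}\,D(\sigma+r)$. The quantities $\sigma+r$ add up to $\Sigma_T(M)$ over the rows. \qed

\medskip
The guarantee \eqref{eq:adagrad} follows from the same argument. For each entry in column $j$, derive \eqref{eq:ftrl} in dimension one with $H_t^2=\|v_j\|^2+S_t$, and take $\eta=D/\sqrt2$.

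\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first build a family of problems that no optimizer solves quickly from the reference start. We then choose, for the hardest member, a gauge in which the AdaGrad guarantee is small.

\emph{The losses.} Fix $q\le r$ and $\varrho>0$, and put $a=\varrho/\sqrt q$ and $\beta=\frac14\sqrt{q/T}\le\frac14$. For $\epsilon\in\{\pm1\}^q$, let
\[
\cL_t(W)=|W_{1,j_t}-as_t| ,
\]
where the pairs $(j_t,s_t)$ are i.i.d., $j_t$ is uniform on $\{1,\dots,q\}$, and $s_t\in\{\pm1\}$ has conditional mean $\beta\epsilon_{j_t}$. Let $z=q^{-1/2}(\epsilon,0)\in\R^r$ and $U=\varrho\,e_1z\tp$, so that $(UA_1)_{1j}=a\epsilon_j$ for $j\le q$. Given $j_t=j$, the expected loss is a convex function of $x=W_{1j}$, equal to $a-\beta\epsilon_jx$ on $[-a,a]$. It is minimized at $a\epsilon_j$, and it exceeds its minimum by at least $\beta a$ whenever $\epsilon_jx\le0$.

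\emph{The regret.} We apply Assouad's argument to the optimizer run from the reference start. If $\epsilon$ and $\epsilon'$ differ only in coordinate $j$, the Kullback--Leibler divergence between the laws of the $T$ samples is
\[
\frac Tq\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{8T\beta^2}{3q}=\frac16 .
\]
By Pinsker's inequality, their total variation distance is less than $\frac13$. For uniform $\epsilon$, the event $\epsilon_j(W_t)_{1j}\le0$ therefore has probability at least $\frac13$, for all $t$ and $j$. Given $\epsilon$, the loss $\cL_t$ is independent of $W_t$. Hence some $\epsilon$ satisfies
\begin{equation}\label{eq:assouad}
\E\sum_t\bigl(\cL_t(W_t)-\cL_t(UA_1)\bigr)\ge\frac{T\beta a}3=\frac{\varrho\sqrt T}{12}.
\end{equation}
Fix this $\epsilon$. By invariance, \eqref{eq:assouad} holds from every gauge $M\in\cG$.

Every subgradient gives $G_t=\gamma_te_1e_{j_t}\tp$ with $|\gamma_t|\le1$. Let $\Pi$ project $\R^r$ onto its first $q$ coordinates. By Jensen's inequality,
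\begin{equation}\label{eq:sigmabar}
\E\,\overline\Sigma_T(M)\le m\sum_j\|v_j\|+\sqrt{T/q}\,\sum_j\|\Pi v_j\| .
\end{equation}

\emph{The group $\Or(r)$.} Take $q=\lceil\sqrt r\,\rceil$, $r'=r-q+1\ge r/2$ and $\varrho=D\sqrt{r'}$. Let $v_1,\dots,v_{q-1}$ be an orthonormal basis of $z^\perp\cap\operatorname{range}\Pi$. Let $v_q,\dots,v_r$ be an orthonormal basis of $\operatorname{span}(z,e_{q+1},\dots,e_r)$ in which every coordinate of $z$ equals $1/\sqrt{r'}$. Then $M=[v_1\cdots v_r]$ is orthogonal and $\|UM\|_{\max}=D$. Moreover, $\sum_j\|\Pi v_j\|=q-1+\sqrt{r'}\le2\sqrt r$. As $mr\le\sqrt T$, the bound \eqref{eq:sigmabar} is at most $3r^{1/4}\sqrt T$. The ratio of \eqref{eq:assouad} to $D\,\E\,\overline\Sigma_T(M)$ is at least $r^{1/4}/(36\sqrt2)\ge r^{1/4}/51$.

\emph{The group $\GL(r)$.} Take $q=r$ and $\varrho=D$. Complete $z$ to an orthonormal basis $z,z_2,\dots,z_r$, and let $M=[z,\,rz_2,\dots,rz_r]$. Then $UM=De_1e_1\tp$ and $M^{-\top}=[z,\,z_2/r,\dots,z_r/r]$, so $\sum_j\|v_j\|\le2$. The bound \eqref{eq:sigmabar} is at most $2m+2\sqrt{T/r}\le4\sqrt{T/r}$, and the ratio is at least $\sqrt r/48$. \qed

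\section{Proofs of Theorem~\ref{thm:memory} and Corollary~\ref{cor}}\label{app:memory}

The hypotheses imply $d\ge16$. Let $q=\lfloor2S/d\rfloor+2\le d/2$ and $d'=d-q+1$. Put
\[
z=\frac{e_q+\dots+e_d}{\sqrt{d'}},\qquad \cV=\operatorname{span}(e_1,\dots,e_{q-1},z),\qquad u=D\sqrt{d'}\,z .
\]
All gradients will lie in the $q$-dimensional space $\cV$. The next lemma provides a subspace of $\cV$ that the rule has forgotten.

\begin{lemma}\label{lem:forget}
To every history $h$ of gradients in $\cV$ one can assign a subspace $\mathcal N(h)\subseteq\cV$, equal to $\cV$ for the empty history, such that
\[
\textup{(i)}\ \dim\mathcal N(h)\ge2,\qquad
\textup{(ii)}\ x(h)\perp\mathcal N(h),\qquad
\textup{(iii)}\ \mathcal N(h)\cap g^\perp\subseteq\mathcal N(h,g)
\]
for every further gradient $g\in\cV$.
\end{lemma}

\begin{proof}
By equivariance, $\Or(d)$ acts on the equivalence classes of histories. Let $\mathcal H$ be the stabilizer of the class of $h$. It is closed because the rule is continuous, so it is a Lie subgroup. Let $\mathfrak h$ be its Lie algebra, and let $\mathfrak m$ be a linear complement of $\mathfrak h$ in the skew-symmetric matrices.

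Near $0$, the map $Y\mapsto e^Y\mathcal H$ from $\mathfrak m$ to $\Or(d)/\mathcal H$ is injective. So the histories $e^Yh$, for $Y$ in a small ball of $\mathfrak m$, are pairwise inequivalent. Their memory states define a continuous injection of this ball into $\R^S$. By invariance of domain, $\dim\mathfrak m\le S$.

Write $a\wedge b=ab\tp-ba\tp$. Identify $\cV\otimes\cV^\perp$ with the span of the matrices $a\wedge b$, for $a\in\cV$ and $b\in\cV^\perp$. The group $\Or(\cV^\perp)$ fixes $h$, so it lies in $\mathcal H$. Its conjugation action preserves $\mathfrak h\cap(\cV\otimes\cV^\perp)$, and it acts there on the second tensor factor. Orthogonal matrices span all matrices, so this subspace is preserved by every linear map of the second factor. It therefore has the form $\mathcal N(h)\otimes\cV^\perp$, which defines $\mathcal N(h)$. For the empty history, $\mathcal H=\Or(d)$ and $\mathcal N(h)=\cV$.

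Counting codimensions gives $(q-\dim\mathcal N(h))(d-q)\le S$. Hence $q-\dim\mathcal N(h)\le\lfloor2S/d\rfloor$, which is (i). For $Q\in\mathcal H$ we have $Qx(h)=x(Qh)=x(h)$. Thus $(a\wedge b)\,x(h)=0$ for all $a\in\mathcal N(h)$ and $b\in\cV^\perp$, which gives (ii). If in addition $a\perp g$, the rotations $e^{s\,a\wedge b}$ lie in $\mathcal H$ and fix $g$. They then stabilize the class of $(h,g)$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\mathcal N_t=\mathcal N(g_1,\dots,g_t)$, and let $\pi_t$ be the squared length of the projection of $z$ onto $\mathcal N_t$. We choose the gradients so that $\pi_t\ge1-t/T$, starting from $\pi_0=1$. For $t<T$ we then have $\pi_t\ge1/T$. By (i), there is a unit vector $g_{t+1}\in\mathcal N_t$ with $\langle g_{t+1},z\rangle=-1/\sqrt T$. By (iii), $\pi_{t+1}\ge\pi_t-1/T$, as required.

By (ii), $\langle g_t,x_t\rangle=0$ in every round. The regret against $u$ is therefore $D\sqrt{d'T}\ge D\sqrt{dT/2}$. In the sum over $j$, the first $q-1$ coordinates contribute at most $\sqrt{(q-1)T}\le\sqrt{3ST/d}$. Each remaining coordinate of each $g_t$ equals $-1/\sqrt{d'T}$, so these coordinates contribute $\sqrt{d'}\le\sqrt T$. The bracket in the theorem is thus at most $(2+\sqrt3)\sqrt{ST/d}$. The claim follows from $\sqrt2\,(2+\sqrt3)<6$.
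\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), use $G_t=e_1g_t\tp$ and apply Theorem~\ref{thm:memory} to the first row, with $d=r$ and $S=kr$. For (b), use $G_t=g_te_1\tp$ and apply it to the first column, with $d=m$ and $S=kmr$. In both cases $\Sigma_T(I)$ is at most the bracket in the theorem, because $mr\le\sqrt T$.
\end{proof}

Finally, rule \eqref{eq:rowrule} has memory $(2k+1)r+1$ in the sense of Section~\ref{sec:memory}. Its state $(\theta_t,\tau_t,K_t)$ is continuous in the gradients. Differences of symmetric matrices of rank at most $k$ lie in an algebraic cone of dimension at most $2kr$. A generic linear map into $\R^{2kr}$ therefore determines $K_t$.

\end{document}
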